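# ON REARRANGEMENTS IN FENCHEL DUALITY FOR INFINITE SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fenchel dual of a countable sum of proper lower semicontinuous convex functions, the multipliers can be summed unconditionally or in a prescribed order. We ask whether duality (no gap, with dual attainment) in every order implies unconditional duality. The answer is yes for all sums on a Banach space $X$ if and only if $\dim X\le2$, and for all sums of ridge functions if and only if $\dim X<\infty$. For sums on $\mathbb R^3$ whose conjugates have planar flat pieces with normals in a given set, the implication always holds if and only if that set lies on a rectifiable curve. For sums carried by a closed subspace of a separable space, it is equivalent to an extension property of operators into $\ell_1$. We also find the sharp rate in the corresponding problem for $n$ functions on $\mathbb R^d$.

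**Key words.** Fenchel duality, series of convex functions, unconditional convergence, rectifiable curve, representing system.

**AMS subject classifications.** Primary, 90C46, 90C34; Secondary, 40A05, 46B15, 52A41

## 1. Introduction

Let $f$ be the sum of finitely many proper lower semicontinuous convex functions $f_i$ on a Banach space $X$. Under a suitable qualification condition, Fenchel's theorem gives, for $x^*\in X^*$,

$$\inf_{x\in X}\{f(x)-\langle x^*,x\rangle\}=\max\Big\{-\sum_i f_i^*(x_i^*):\ \sum_i x_i^*=x^*\Big\}.\tag{1.1}$$

For an infinite family, the sums on the right have been given two meanings. Li and Ng [14] sum over an unordered index set, so that the multipliers $x_i^*$ must be unconditionally weak* summable. They show that (1.1) then holds for all $x^*$ exactly when $\operatorname{epi}f^*$ is the weak* sum of the sets $\operatorname{epi}f_i^*$. Vallée and Zălinescu [19], continuing work of Zheng [20], enumerate the family and take weak* limits of partial sums.

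The second requirement is weaker, and it depends on the enumeration. For instance, on $\mathbb R$ let $f_0$ be the indicator function of $\{0\}$ and let $f_i(x)=(-1)^ix/i$ for $i\ge1$. Then (1.1) holds in exactly those orders in which the alternating harmonic series converges. This suggests a question.

*If (1.1) holds at $x^*$ in every order, does it hold in the sense of Li and Ng?*

We say that a family has *property* (R) if the answer is yes at every $x^*\in\operatorname{dom}f^*$. When the multipliers are unique, (R) follows from Riemann's rearrangement theorem. In general they may be chosen after the order is known, and the issue is whether these two choices can be interchanged.

Let $\kappa(g)$ be the supremum of the dimensions of the convex sets on which $g^*$ is finite and affine. Our main result, Theorem 5.6, has three parts.

- All countable sums on $X$ with $\kappa(f_i)\le k$ have (R) exactly when $k=0$, or $k=1$ and $\dim X<\infty$, or $\dim X\le2$.
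- Let $U$ be a set of unit vectors in $\mathbb R^3$. Consider the sums in which every flat piece of every $f_i^*$ has dimension at most one or lies in a plane with normal in $U$. They all have (R) exactly when $U$ lies on a rectifiable curve.
- Let $Y$ be a closed subspace of a separable space $X$. All sums with $\operatorname{dom}f_i\subseteq Y=\operatorname{aff}\operatorname{dom}f$ have (R) exactly when every bounded operator from $Y$ into $\ell_1$ extends to $X$. In $L_p[0,1]$, $1\le p<\infty$, this holds for all $Y$ exactly when $p\ge2$.

The failure in $\mathbb R^3$ can be total. There are nonnegative continuous $f_i$ for which (1.1) holds at every $x^*$ in every order, and unconditionally at no $x^*$ (Theorem 5.2). On the other hand, (R) holds in $\mathbb R^d$ whenever $\operatorname{dom}f$ has dimension at least $d-2$ (Theorem 4.2).

We have not found this question in the literature. The exact formulas in [14, Theorem 4.2], [19, Theorem 9] and [7, Theorem 2] concern sums with a point of continuity, and for these the two meanings of (1.1) agree (Theorem 4.3 with $Y=X$). The robust and fuzzy theories of [8, 11] use finitely many multipliers at a time. Theorems of Steinitz type choose an order for given vectors, whereas here the vectors are chosen for a given order.

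In section 3 we characterize duality in every order in finite dimensions by a condition on short paths. Sections 4 and 5 give the sufficient conditions and prove their necessity. Section 6 applies the method to finite families.

## 2. Preliminaries

All spaces are real. Except in section 6, $I$ is a countably infinite set, and $\sum_{i\in I}$ is the limit along its finite subsets. We write $\Gamma(X)$ for the proper lower semicontinuous convex functions on the Banach space $X$, and $\delta_A$, $\sigma_A$ for the indicator and support functions of a set $A$. The space $\mathbb R^d$ carries the Euclidean norm $|\cdot|$ and is identified with its dual.

A family $\{f_i\}_{i\in I}\subseteq\Gamma(X)$ is *summable* if $f(x):=\sum_{i\in I}f_i(x)$ exists in $\mathbb R\cup\{+\infty\}$ for every $x$, and $f\in\Gamma(X)$. This is the setting of [14]. For $x\in\operatorname{dom}f$ one has $\sum_{i\in I}|f_i(x)|<\infty$.

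An *order* is a bijection $\pi:\mathbb N\to I$. The set $\Pi$ of orders is completely metrizable in the topology of pointwise convergence. Given $x^*\in\operatorname{dom}f^*$, a *$\pi$-solution* at $x^*$ is a family $x_i^*\in\operatorname{dom}f_i^*$ such that

$$\sum_{n=1}^\infty\langle x^*_{\pi(n)},x\rangle=\langle x^*,x\rangle\quad(x\in X),\qquad\sum_{n=1}^\infty f^*_{\pi(n)}(x^*_{\pi(n)})=f^*(x^*).\tag{2.1}$$

It is an *unconditional solution* if all these series converge absolutely. A summable family has *property* (R) if every $x^*\in\operatorname{dom}f^*$ that has a $\pi$-solution for each $\pi\in\Pi$ has an unconditional solution.

For a $\pi$-solution and $x\in\operatorname{dom}f$,

$$\sum_{i\in I}\big(f_i(x)+f_i^*(x_i^*)-\langle x_i^*,x\rangle\big)=f(x)+f^*(x^*)-\langle x^*,x\rangle.\tag{2.2}$$

The order is irrelevant in (2.2), since its terms are nonnegative by Young's inequality.

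A *flat* of $g^*$ is a nonempty convex subset of $\operatorname{dom}g^*$ on which $g^*$ is affine. Every nonempty subdifferential $\partial g(x)$ is a flat, and $\kappa(g)$ is the supremum of the dimensions of the flats. We use three further terms.

- A *ridge function* is a function $g\in\Gamma(X)$ of the form $\varphi(\langle a^*,\cdot\rangle)$ with $\varphi\in\Gamma(\mathbb R)$. It satisfies $\kappa(g)\le1$, because $\operatorname{dom}g^*\subseteq\mathbb Ra^*$.
- For a set $U$ of unit vectors in $\mathbb R^3$, a function $g\in\Gamma(\mathbb R^3)$ is *$U$-normal* if each flat of $g^*$ has dimension at most one or lies in a plane orthogonal to a vector of $U$.
- A summable family is *carried by* a closed subspace $Y$ if $\operatorname{dom}f_i\subseteq Y$ for all $i$ and $\operatorname{aff}\operatorname{dom}f=Y$.

**Remark 2.1.** Suppose that a real series converges in one order and that its partial sums are bounded below in each order. By Riemann's theorem it converges absolutely. The same is true with "above" in place of "below".

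For $a,w\in(\mathbb R^d)^n$ put

$$\|a\|_s:=\max_{m\le n}|a_1+\dots+a_m|,\qquad L(w):=\sum_{m=1}^n|w_m-w_{m+1}|,\quad\text{where }w_{n+1}:=0.$$

Thus $L(w)$ is the length of the polygonal path $w_1,\dots,w_n,0$. Summation by parts gives $\sum_j\langle a_j,w_j\rangle=\sum_m\langle a_1+\dots+a_m,\,w_m-w_{m+1}\rangle$, so these two norms are dual to each other. The usual formula for the distance to a convex set therefore reads as follows.

**Lemma 2.1.** *For every nonempty convex set $C\subseteq(\mathbb R^d)^n$,*

$$\inf_{a\in C}\|a\|_s=\max_{L(w)\le1}\ \inf_{a\in C}\ \sum_{j=1}^n\langle a_j,w_j\rangle.$$

For a finite set $F$ of unit vectors, let $\operatorname{mst}(F)$ be the length of a shortest tree with vertex set $F\cup\{0\}$. Part (i) of the next lemma is Bird's cost allocation [4], and part (ii) is standard.

**Lemma 2.2.** (i) *There are $\epsilon_u>0$ $(u\in F)$ such that $\sum_{u\in S}\epsilon_u\le\operatorname{mst}(S)$ for all $S\subseteq F$, with equality for $S=F$.*

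(ii) *Let $U$ be a set of unit vectors in $\mathbb R^d$. If $\operatorname{mst}$ is bounded on the finite subsets of $U$, then $U$ lies on a rectifiable curve.*

*Proof.* (i) Root a shortest tree at $0$, and let $\epsilon_u$ be the length of the edge from $u$ to its parent. These edges for $u\notin S$, together with a shortest tree on $S\cup\{0\}$, connect $F\cup\{0\}$. Hence $\operatorname{mst}(F)\le\operatorname{mst}(S)+\sum_{u\notin S}\epsilon_u$, which gives (i).

(ii) Take increasing finite sets whose union is dense in $U$. Walking around their trees gives curves of bounded length. Parametrize them on $[0,1]$ at constant speed and apply the Arzelà–Ascoli theorem. □

We also need the following results on Banach spaces. Operators are bounded and linear.

**Lemma 2.3.** (i) (Dvoretzky; see [2].) *If $N$ is infinite dimensional, then for each $n$ there is an operator $T:\mathbb R^n\to N$ with $|b|\le\|Tb\|\le2|b|$ for all $b$.*

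(ii) (Sobczyk; see [2].) *If $Y$ is a closed subspace of a separable space $X$, every weak\* null sequence in $Y^*$ extends to a weak\* null sequence in $X^*$.*

(iii) (Maurey [15].) *If $X$ has type 2, every operator from a closed subspace of $X$ into $\ell_1$ extends to $X$.*

(iv) ([6, 16].) *If every operator from a closed subspace of $X$ into $\ell_1$ extends to $X$, then $X$ has weak type 2, and hence type $r$ for every $1\le r<2$.*

## 3. Duality in Every Order and its Characterization

We begin with nonempty convex sets $A_i\subseteq\mathbb R^d$ $(i\in I)$. A *selection* is a family $a_i\in A_i$. It is *$\pi$-convergent* if $\sum_n a_{\pi(n)}$ converges. For a finite set $J\subseteq I$ define

$$\tau(J):=\max\ \sum_{j=1}^n\ \inf_{a\in A_{i_j}}\langle a,w_j\rangle,$$

where the maximum is over all listings $i_1,\dots,i_n$ of $J$ and all $w$ with $L(w)\le1$. Put $\tau(\emptyset):=0$. Deleting vertices does not lengthen a path, so $\tau$ is subadditive on disjoint sets. The condition we need is

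**(T)** for every $\varepsilon>0$ there is a finite $J_0\subseteq I$ such that $\tau(J)<\varepsilon$ for all finite $J\subseteq I\setminus J_0$.

For singletons in $\mathbb R$, the category statement below goes back to Agnew [1].

**Lemma 3.1.** *The following are equivalent:*

(i) *every order $\pi$ admits a $\pi$-convergent selection;*

(ii) *the orders that admit one form a nonmeager subset of $\Pi$;*

(iii) *$\{A_i\}$ satisfies* (T).

*Proof.* [(i) ⇒ (ii)] This is Baire's theorem.

[(ii) ⇒ (iii)] Suppose that (T) fails for some $\varepsilon$. By Lemma 2.1, outside any finite subset of $I$ there is a string of distinct indices $i_1,\dots,i_n$ such that $\|(a_{i_1},\dots,a_{i_n})\|_s\ge\varepsilon$ for every selection. Let $O_N$ be the set of orders in which such a string occupies consecutive positions beyond $N$. Each $O_N$ is open and dense. By the Cauchy criterion, no order in $\bigcap_NO_N$ admits a convergent selection.

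[(iii) ⇒ (i)] Given $\pi$, choose $N_1<N_2<\cdots$ so that $\tau(J)<2^{-m}$ for all finite $J\subseteq\{\pi(n):n>N_m\}$. By Lemma 2.1, on the string $\pi(N_m+1),\dots,\pi(N_{m+1})$ we can select vectors whose partial sums all have norm less than $2^{-m}$. With any choice of the first $N_1$ terms, the resulting series converges. □

Now fix a summable family and $x^*\in\operatorname{dom}f^*$. Let $G$ be the set of orders $\pi$ that have a $\pi$-solution at $x^*$. When $G\ne\emptyset$, put

$$A_i:=\operatorname{co}\{x_i^*:\ (x_j^*)_{j\in I}\text{ is a }\pi\text{-solution at }x^*\text{ for some }\pi\in G\}.\tag{3.1}$$

**Lemma 3.2.** *Each set $A_i$ in (3.1) is a flat of $f_i^*$. If $\dim X<\infty$, there are $\bar x\in X$ and $\beta_i\in\mathbb R$ such that*

$$f_i^*(a)=\langle a,\bar x\rangle-\beta_i\qquad(i\in I,\ a\in A_i).\tag{3.2}$$

*Proof.* Choose $x_n\in\operatorname{dom}f$ along which the right side of (2.2) tends to zero. The functions $a\mapsto f_i(x_n)+f_i^*(a)-\langle a,x_n\rangle$ are convex and nonnegative. By (2.2) they tend to zero at the $i$th entry of every solution, hence at every point of $A_i$. Therefore

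$$f_i^*(a)=\lim_n\big(\langle a,x_n\rangle-f_i(x_n)\big)\qquad(a\in A_i),$$

and $A_i$ is a flat. It also follows that $\lim_n\langle v,x_n\rangle$ exists for every $v$ in the span of $\bigcup_i(A_i-A_i)$. In finite dimensions this limit has the form $\langle v,\bar x\rangle$, which gives (3.2). □

**Note 3.1.** If $\kappa(f_i)=0$ for all $i$, the sets $A_i$ are singletons. Riemann's theorem then gives (R) in every Banach space.

The separation argument in the next proof is a form of facial reduction (cf. [5]).

**Theorem 3.3.** *Let $X=\mathbb R^d$ and $G\ne\emptyset$. The following are equivalent:*

(i) *$G=\Pi$;*

(ii) *$G$ is not meager;*

(iii) *the sets (3.1) satisfy* (T).

*These statements imply $\sum_{i\in I}|\beta_i|<\infty$. Moreover, an unconditional solution at $x^*$ exists if and only if*

$$\sum_{i\in I}\operatorname{dist}(0,A_i)<\infty.\tag{3.3}$$

*Proof.* The implications (i) ⇒ (ii) ⇒ (iii) follow from Baire's theorem and Lemma 3.1. Assume (iii). By (3.2) and Young's inequality,

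$$\beta_i\le\langle a,\bar x-x\rangle+f_i(x)\qquad(a\in A_i,\ x\in\operatorname{dom}f).\tag{3.4}$$

Every order admits a convergent selection, so the partial sums of $(\beta_i)$ are bounded above in each order. In an order from $G$ they converge to $\langle x^*,\bar x\rangle-f^*(x^*)$. Remark 2.1 yields

$$\sum_{i\in I}|\beta_i|<\infty,\qquad\sum_{i\in I}\beta_i=\langle x^*,\bar x\rangle-f^*(x^*).\tag{3.5}$$

We claim that *for any order $\rho$, any $\rho$-convergent selection $(b_i)$ can be changed at finitely many indices into a $\rho$-solution.*

Let $t:=\sum_nb_{\rho(n)}$. Let $C$ be the convex set of all sums $\sum_{i\in J}(a_i-b_i)$ with $J$ finite and $a_i\in A_i$. By (3.2) and (3.5), it suffices to prove that $x^*-t\in C$. Otherwise, proper separation [18, Theorems 11.1 and 11.3] gives $p\in\mathbb R^d$ with

$$\sup_{c\in C}\langle c,p\rangle\le\langle x^*-t,p\rangle,\qquad\inf_{c\in C}\langle c,p\rangle<\langle x^*-t,p\rangle.\tag{3.6}$$

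Put $m_i:=\sigma_{A_i}(p)$. The first inequality says that

$$\sum_{i\in I}\big(m_i-\langle b_i,p\rangle\big)\le\langle x^*-t,p\rangle,$$

and the terms on the left are nonnegative. Hence each $m_i$ is finite, and $\sum_nm_{\rho(n)}$ converges to a number at most $\langle x^*,p\rangle$. By Lemma 3.1, in each order the partial sums of $(m_i)$ dominate those of a convergent series. So $(m_i)$ is absolutely summable by Remark 2.1.

For any $\pi\in G$ and any $\pi$-solution we now have

$$\langle x^*,p\rangle=\sum_n\langle x^*_{\pi(n)},p\rangle\le\sum_{i\in I}m_i\le\langle x^*,p\rangle.$$

This forces $\langle x_i^*,p\rangle=m_i$ for all $i$. By (3.1), $\langle\cdot,p\rangle$ equals $m_i$ throughout $A_i$. Consequently it vanishes on $C$, and $\langle t,p\rangle=\langle x^*,p\rangle$. This contradicts the second inequality in (3.6) and proves the claim.

The claim and Lemma 3.1 give (i). If (3.3) holds, there is an absolutely summable selection, so (iii) holds by Lemma 3.1. The claim turns this selection into a solution, which is unconditional by (3.2) and (3.5). Conversely, an unconditional solution in $\mathbb R^d$ is an absolutely summable selection. □

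In finite dimensions, then, duality at a point holds either in every order or only in a meager set of orders.

## 4. Sufficient Conditions

### 4.1. Finite dimensional type

By Theorem 3.3, our task is to deduce (3.3) from (T).

**Lemma 4.1.** *Let nonempty convex sets $A_i\subseteq\mathbb R^d$ satisfy* (T).

(i) *If points $w_i$ lie on one rectifiable curve and $\langle a,w_i\rangle\ge\alpha_i$ for all $a\in A_i$, then $\sum_{i\in I}\max\{\alpha_i,0\}<\infty$.*

(ii) *If $\dim\operatorname{span}A_i\le2$ for all $i$, then (3.3) holds.*

*Proof.* (i) Prolong the curve so that it ends at $0$, and let $\ell>0$ bound its length. Listing a finite set $J$ along the curve gives $\sum_{i\in J}\alpha_i\le\ell\,\tau(J)$. Now apply (T).

(ii) Put $\alpha_i:=\operatorname{dist}(0,A_i)$ and $Q:=[-1,1]^d$. If $\alpha_i=0$, take $w_i=0$. Otherwise choose a unit vector $w$ with $\langle\cdot,w\rangle\ge\alpha_i$ on $A_i$. The subspace $H:=\mathbb Rw+A_i^\perp$ has codimension at most one.

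Fix $a_0\in A_i$, and let $w_i$ be an extreme point of $Q\cap H$ that maximizes $\langle a_0,\cdot\rangle$. Write $w_i=\lambda w+z$ with $z\in A_i^\perp$. Since $w\in Q\cap H$, we have $\lambda\ge1$. Hence $\langle\cdot,w_i\rangle\ge\alpha_i$ on $A_i$.

At most one coordinate of $w_i$ lies in $(-1,1)$. Indeed, every coordinate plane contains a nonzero vector of $H$, so two such coordinates would contradict extremality. Thus all $w_i$ lie on a polygonal curve that covers the origin and the edges of $Q$, and (i) applies. □

**Theorem 4.2.** *A summable family on $\mathbb R^d$ has* (R) *under any one of the following conditions:*

(C1) *$\kappa(f_i)\le1$ for all $i$;*

(C2) *$\dim\operatorname{dom}f\ge d-2$;*

(C3) *$d=3$, and all $f_i$ are $U$-normal for a set $U$ that lies on a rectifiable curve.*

*Proof.* Suppose that $G=\Pi$ at $x^*$. The sets (3.1) satisfy (T), and we must verify (3.3).

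Under (C1), Lemma 3.2 shows that each $A_i$ lies on a line, so Lemma 4.1(ii) applies.

Assume (C2). Let $Y:=\operatorname{span}(\operatorname{dom}f-\operatorname{dom}f)$, with closed unit ball $B_Y$. Choose $\eta>0$ and $x_0,x_1,\dots,x_l\in\operatorname{dom}f$ such that $x_0+\eta B_Y\subseteq\operatorname{co}\{x_1,\dots,x_l\}$. Put

$$e:=\frac{\bar x-x_0}{\eta},\qquad\nu_i:=\frac1\eta\Big(|\beta_i|+\sum_{j=1}^l|f_i(x_j)|\Big).$$

Then $\sum_i\nu_i<\infty$. Applying (3.4) at $x=x_0-\eta y$ gives

$$\langle a,e+y\rangle\ge-\nu_i\qquad(a\in A_i,\ y\in B_Y).\tag{4.1}$$

Fix $i$ and let $\alpha_i:=\operatorname{dist}(0,A_i)$. Choose $y\in Y$ and $v\in Y^\perp$ with $|y+v|\le1$ and $\langle\cdot,y+v\rangle\ge\alpha_i$ on $A_i$. Adding (4.1) for $-y$, we get $\langle\cdot,e+v\rangle\ge\alpha_i-\nu_i$ on $A_i$.

Take $\lambda\in[1,2]$ such that $|\lambda v|\in\{0,1,\frac12,\frac14,\dots\}$, and set

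$$w_i:=2e+\lambda v=\lambda(e+v)+(2-\lambda)e.$$

Using (4.1) with $y=0$, we obtain $\langle\cdot,w_i\rangle\ge\alpha_i-2\nu_i$ on $A_i$. Since $\dim Y^\perp\le2$, each $w_i$ equals $2e$ or lies on one of a fixed sequence of coplanar circles with center $2e$ and radii $1,\frac12,\frac14,\dots$. A single rectifiable curve covers these circles and their center. Lemma 4.1(i) gives (3.3).

Finally assume (C3). If $\dim A_i\ge2$, choose $u_i\in U\cup(-U)$ and $\epsilon_i\ge0$ with $\langle\cdot,u_i\rangle=\epsilon_i$ on $A_i$. Otherwise put $u_i=0$ and $\epsilon_i=0$. The $u_i$ lie on a rectifiable curve, so $\sum_i\epsilon_i<\infty$ by Lemma 4.1(i). The translates $A_i-\epsilon_iu_i$ therefore have convergent selections in every order, and so satisfy (T). Each spans a subspace of dimension at most two. Lemma 4.1(ii) gives (3.3) for the translates, and hence for the $A_i$. □

### 4.2. Subspace type

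In the next result a single order suffices.

**Theorem 4.3.** *Let $Y$ be a closed subspace of $X$ such that every operator from $Y$ into $\ell_1$ extends to $X$. If a summable family carried by $Y$ has a $\pi$-solution at $x^*$ for some $\pi$, then it has an unconditional solution at $x^*$.*

*Proof.* Let $(x_i^*)$ be the $\pi$-solution. Subtracting the terms of (2.2) at two points $x,x'\in\operatorname{dom}f$ shows that $\sum_i|\langle x_i^*,x-x'\rangle|<\infty$. Such differences span $Y$. By the uniform boundedness principle, $y\mapsto(\langle x_i^*,y\rangle)_i$ is an operator from $Y$ into $\ell_1(I)$. Another use of (2.2) gives $\sum_i|f_i^*(x_i^*)|<\infty$.

Let $z_i^*$ be the coordinates of an extension of this operator to $X$. Their weak* sum agrees with $x^*$ on $Y$. After adding an element of $Y^\perp$ to one of them, the sum equals $x^*$. Since $\operatorname{dom}f_i\subseteq Y$, we have $f_i^*(z_i^*)=f_i^*(x_i^*)$. Thus $(z_i^*)$ is an unconditional solution. □

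## 5. Necessity of the Conditions

### 5.1. Three dimensions

**Lemma 5.1.** *Let $F\subseteq\mathbb R^3$ be a finite set of unit vectors, with weights $\epsilon_u$ as in Lemma 2.2. For the planes $H_u:=\{a:\langle a,u\rangle=\epsilon_u\}$, one has $\tau(S)\le3$ for all $S\subseteq F$.*

*Proof.* List $S$ as $u_1,\dots,u_n$ and let $L(w)\le1$. The infimum of $\langle\cdot,w_j\rangle$ over $H_{u_j}$ is $t_j\epsilon_{u_j}$ if $w_j=t_ju_j$, and it is $-\infty$ if $w_j\notin\mathbb Ru_j$. We may therefore assume $w_j=t_ju_j$ for all $j$. Let $\gamma$ be the path $w_1,\dots,w_n,0$, parametrized by arc length.

For $r>0$ define

$$\Phi_r(z):=\begin{cases}|z|z/r^2,&|z|\le r,\\ z/|z|,&|z|>r,\end{cases}\qquad g(h,r):=\begin{cases}2h/r^2,&0\le h\le r,\\ 1/h,&h>r.\end{cases}$$

The map $\Phi_r$ is Lipschitz, and its derivative has norm at most $g(|z|,r)$ when $|z|\ne r$. The path $\gamma$ meets the sphere of radius $r$ only finitely often. The curve $\Phi_r\circ\gamma$ passes through $0$ and through every $u_j$ with $t_j>r$. Hence Lemma 2.2(i) gives

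$$\sum_{t_j>r}\epsilon_{u_j}\le\operatorname{length}(\Phi_r\circ\gamma)\le\int_0^{L(w)}g(|\gamma(s)|,r)\,ds.$$

For each $h>0$ we have $\int_0^\infty g(h,r)\,dr=1+2=3$. Integrating the last display in $r$ yields $\sum_j\max\{t_j,0\}\epsilon_{u_j}\le3$. □

**Theorem 5.2.** *Let $U$ be a set of unit vectors in $\mathbb R^3$ that lies on no rectifiable curve. There is a summable family of nonnegative, real-valued, $U$-normal convex functions on $\mathbb R^3$ such that every $x^*\in\mathbb R^3$ has a $\pi$-solution for every $\pi$, and no $x^*$ has an unconditional solution.*

*Proof.* By Lemma 2.2(ii), there are finite sets $F_m\subseteq U$ with $\operatorname{mst}(F_m)\ge4^m$ $(m\ge1)$. Let $I$ be the union of the blocks $I_m:=\{m\}\times F_m$. For $i=(m,u)$ put $u_i:=u$, and let $\epsilon_i$ be $2^{-m}$ times the weight of $u$ in $F_m$. Then

$$\sum_{i\in I}\epsilon_i=\infty.\tag{5.1}$$

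For the planes $H_i:=\{a:\langle a,u_i\rangle=\epsilon_i\}$, Lemma 5.1 gives $\tau(J)\le3\cdot2^{-m}$ whenever $J\subseteq I_m$. By subadditivity, $\{H_i\}$ satisfies (T).

Let $P_i$ be the orthogonal projection onto $u_i^\perp$, and let $D_i$ be the closed unit disc of $u_i^\perp$. Each $F_m$ has at least $\operatorname{mst}(F_m)\ge4$ elements, so it contains two nonparallel vectors. We can therefore choose $r_m\ge1$ with

$$r_m\sum_{i\in I_m}|P_ix|\ge m|x|\qquad(x\in\mathbb R^3).\tag{5.2}$$

In terms of support functions, (5.2) says that $\sum_{i\in I_m}r_mD_i$ contains the closed ball of radius $m$ about $0$. Take $c_i>0$ with $\sum_ic_i=1$, and define

$$f_i(x):=\varphi_i(\langle u_i,x\rangle)+2r_m|P_ix|\quad(i\in I_m),\qquad\varphi_i(t):=c_i\exp(\epsilon_it/c_i).$$

By (5.2), $f=1+\delta_{\{0\}}$, and so $f^*\equiv-1$. Also

$$f_i^*(a)=\varphi_i^*(\langle a,u_i\rangle)+\delta_{2r_mD_i}(P_ia).$$

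Since $\varphi_i^*$ is strictly convex on its domain, every flat of $f_i^*$ lies in a plane orthogonal to $u_i$.

By (2.2) at $x=0$ and Young's equality, the $\pi$-solutions at $x^*$ are exactly the $\pi$-convergent selections with sum $x^*$ of the sets

$$\partial f_i(0)=\epsilon_iu_i+2r_mD_i\qquad(i\in I_m).$$

Their entries have norms at least $\epsilon_i$. By (5.1), none of them is unconditional.

Now fix $\pi$ and $x^*$. Lemma 3.1 gives a $\pi$-convergent selection $a_i\in H_i$. Its terms tend to zero, so after finitely many changes we have $|P_ia_i|\le1$ for all $i$. Let $t$ be its sum and choose an integer $m>|x^*-t|$. Write $x^*-t=\sum_{i\in I_m}z_i$ with $z_i\in r_mD_i$. Replacing $a_i$ by $a_i+z_i$ for $i\in I_m$ produces a $\pi$-solution. □

**Remark 5.1.** The gap can even be infinite. The functions $\sigma_{H_i}$ have sum $\delta_{\{0\}}$ and conjugates $\delta_{H_i}$, so the selections just constructed are $\pi$-solutions for them too. By (5.1), their unconditional dual has value $-\infty$ at every $x^*$.

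**Remark 5.2.** Let $\dim X\ge3$ and let $S:X\to\mathbb R^3$ be a surjective operator. The conjugate of $f_i\circ S$ equals $f_i^*(a)$ at $S^*a$ and is $+\infty$ off the range of $S^*$. Taking $U$ to be the whole sphere, we obtain a family on $X$ that fails (R) and has $\kappa\le2$. The domain of its sum has codimension three, so $d-2$ cannot be replaced by $d-3$ in (C2).

### 5.2. Infinite dimensions

The next lemma is the dual form of a lower bound, linear in $n$, on the length of a curve that meets every tangent hyperplane of the unit sphere in $\mathbb R^n$. Such bounds are known; see [3], and Nazarov's sharp estimate in [10]. The elementary one is enough here.

**Lemma 5.3.** *Let $b_1,\dots,b_l$ be a $1/n$-net of the unit sphere of $\mathbb R^n$, listed in any order. There are $c_j\ge0$ with $\sum_jc_j=1$ and $\|(c_1b_1,\dots,c_lb_l)\|_s\le2/n$.*

*Proof.* The tuples in question form a compact convex set. By Lemma 2.1, it suffices to show that $\min_j\langle b_j,w_j\rangle\le2/n$ whenever $L(w)\le1$.

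The points $w_j$ lie on a 1-Lipschitz curve $\gamma:[0,1]\to\mathbb R^n$ with $\gamma(0)=0$. Choose a unit vector $b$ orthogonal to $\gamma(1/n),\dots,\gamma((n-1)/n)$. Then $|\langle b,\gamma(s)\rangle|\le1/n$ and $|\gamma(s)|\le1$ for all $s$. Any $j$ with $|b_j-b|\le1/n$ has the required property. □

**Lemma 5.4.** *Let $E$ be a separable Banach space, and let $R$ be a noncompact operator from $E$ into a Banach space, with infinite dimensional kernel. There are $\{a_i\}_{i\in I}\subseteq E$ and $\bar z\in E$ with the following properties.*

(i) *For every $\pi$ and every $z\in E$, there are $\lambda_i\ge0$ such that $\sum_n\lambda_{\pi(n)}a_{\pi(n)}=z$ in norm.*

(ii) *If $\lambda_i\in\mathbb R$ and the finite subsums of $(\lambda_ia_i)$ are bounded, then $\sum_i\lambda_iRa_i$ converges absolutely to a vector other than $R\bar z$.*

*Proof.* Let $(z_m)_{m\ge1}$ be dense in the unit sphere of $E$, and put $n_m:=4^{m+6}$. Take $T_m:\mathbb R^{n_m}\to\ker R$ as in Lemma 2.3(i), and a finite $1/n_m$-net $B_m$ of the unit sphere of $\mathbb R^{n_m}$. Define

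$$a_{(m,b)}:=z_m+\frac{n_m}{16}T_mb\qquad(m\ge1,\ b\in B_m).$$

(i) Apply Lemma 5.3 to $B_m$ in the order induced by $\pi$, obtaining coefficients $c_{(m,b)}$. Within this block, the partial sums of $c_{(m,b)}a_{(m,b)}$ have norm at most $5/4$. Their total $z_m'$ satisfies $\|z_m'-z_m\|\le1/4$.

Every unit vector is thus within $1/2$ of some $z_m'$. Applying this to successive remainders, we write $z=\sum_mt_mz_m'$ with $t_m\ge0$ and $\sum_mt_m\le2\|z\|$. Put $\lambda_{(m,b)}:=t_mc_{(m,b)}$. The contribution of block $m$ to a partial sum in the order $\pi$ has norm at most $5t_m/4$, and it eventually equals $t_mz_m'$. Dominated convergence gives (i).

(ii) If the finite subsums are bounded, there is an integer $M\geq 1$ such that $\sum_i|\lambda_i\psi(a_i)|\le M$ for all $\psi$ in the unit ball of $E^*$. For a unit vector $\theta\in\mathbb R^{n_m}$, the functional $T_mb\mapsto\langle\theta,b\rangle$ extends to such a $\psi$. Hence

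$$\sum_{b\in B_m}|\lambda_{(m,b)}|\Big(\frac{n_m}{16}|\langle\theta,b\rangle|-1\Big)\le M.$$

The mean of $|\langle\theta,b\rangle|$ over the sphere is at least $1/(2\sqrt{n_m})$. Indeed, it equals $\mathbb E|\langle\xi,b\rangle|/\mathbb E|\xi|$ for a standard Gaussian vector $\xi$. Since $\sqrt{n_m}/32-1\ge2^m$, averaging gives

$$\sum_{b\in B_m}|\lambda_{(m,b)}|\le M2^{-m}.$$

Now $Ra_{(m,b)}=Rz_m$. Therefore $\sum_i\lambda_iRa_i$ converges absolutely to a point of $MK$, where

$$K:=\Big\{\sum_ms_mRz_m:\ |s_m|\le2^{-m}\Big\}$$

is compact. As $R$ is not compact, each closed set $R^{-1}(MK)$ has empty interior. By Baire's theorem, some $\bar z$ lies outside all of them. □

**Theorem 5.5.** *On every infinite dimensional Banach space $X$ there is a countable family of indicator functions of closed half-spaces through the origin that fails* (R). *If $X^*$ is separable, the family can be chosen so that every $x^*\in X^*$ has a $\pi$-solution for every $\pi$.*

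*Proof.* Choose a closed subspace $Z\subseteq X$ of infinite dimension and infinite codimension, for example the closed span of the even terms of a basic sequence. The restriction map $R:X^*\to Z^*$ is not compact and has infinite dimensional kernel. Both properties persist on a suitable separable closed subspace $E\subseteq X^*$. If $X^*$ is separable, take $E=X^*$.

Take $a_i$ and $\bar z$ from Lemma 5.4, and let $f_i$ be the indicator function of $\{x:\langle a_i,x\rangle\le0\}$. Then $f_i^*=\delta_{\mathbb R_+a_i}$. By Lemma 5.4(i), $f^*$ vanishes on $E$, and every point of $E$ has a $\pi$-solution for every $\pi$.

An unconditional solution $(\lambda_ia_i)$ at $\bar z$ would have bounded finite subsums, by the uniform boundedness principle. Restricting it to $Z$ would give $\sum_i\lambda_iRa_i=R\bar z$ in the weak* sense. This contradicts Lemma 5.4(ii). □

**Remark 5.3.** In KKT terms, the linear program of minimizing $-\langle\bar z,x\rangle$ subject to $\langle a_i,x\rangle\le0$ $(i\in I)$ has Lagrange multipliers at $0$ for each enumeration of its constraints. No single family of multipliers serves all enumerations.

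Lemma 5.4 also applies to the quotient map by a closed subspace of infinite dimension and codimension. Hence every separable infinite dimensional Banach space has a sequence that is a representing system (cf. [13]) in every order, although some vector has no unconditionally convergent expansion in it.

### 5.3. The classification

**Theorem 5.6.** (i) *Let $X$ be a Banach space and $k\in\{0,1,2,\dots,\infty\}$. Every summable family on $X$ with $\kappa(f_i)\le k$ for all $i$ has* (R) *if and only if*

$$k=0,\qquad\text{or}\qquad k=1\ \text{and}\ \dim X<\infty,\qquad\text{or}\qquad\dim X\le2.$$

*Every summable family of ridge functions on $X$ has* (R) *if and only if $\dim X<\infty$.*

(ii) *Let $U$ be a set of unit vectors in $\mathbb R^3$. Every summable family of $U$-normal functions has* (R) *if and only if $U$ lies on a rectifiable curve.*

(iii) *Let $Y$ be a closed subspace of a separable Banach space $X$. Every summable family carried by $Y$ has* (R) *if and only if every operator from $Y$ into $\ell_1$ extends to $X$.*

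*Proof.* In (i), sufficiency follows from Note 3.1 and from (C1) and (C2) in Theorem 4.2. Necessity follows from Remark 5.2 and Theorem 5.5, since indicator functions of half-spaces are ridge functions. Part (ii) combines (C3) with Theorem 5.2.

In (iii), sufficiency is Theorem 4.3. For necessity, let an operator $T:Y\to\ell_1(I)$ have coordinates $y_i^*\in Y^*$, with weak* sum $y^*$. Let $f_i$ equal $y_i^*$ on $Y$ and $+\infty$ elsewhere. This family is summable and carried by $Y$, and $f_i^*$ is the indicator function of the set of extensions of $y_i^*$. Fix an extension $x^*$ of $y^*$, so that $f^*(x^*)=0$.

Given $\pi$, the remainders $y^*-\sum_{j\le n}y^*_{\pi(j)}$ $(n\ge1)$ form a weak* null sequence. By Lemma 2.3(ii), they have extensions $r_n^*$ that form a weak* null sequence in $X^*$. Put $r_0^*:=x^*$. Then $x^*_{\pi(n)}:=r^*_{n-1}-r^*_n$ defines a $\pi$-solution.

By (R), there is an unconditional solution $(z_i^*)$. The map $x\mapsto(\langle z_i^*,x\rangle)_i$ is then an operator from $X$ into $\ell_1(I)$ that extends $T$. □

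The sets $U$ in (ii) are characterized by the traveling salesman theorem of Jones and Okikiolu [12, 17]. Part (iii) has the following consequence.

**Corollary 5.7.** *Let $X$ be $\ell_p$ or $L_p[0,1]$, with $1\le p<\infty$. Every summable family carried by a closed subspace of $X$ has* (R) *if and only if $p\ge2$.*

*Proof.* These spaces have type 2 when $p\ge2$, and no type greater than $p$ when $p<2$. Apply Theorem 5.6(iii) and Lemma 2.3(iii), (iv). □

## 6. Application to Finite Families

For a finite family the order does not affect solvability, but it does affect the partial sums of a solution. Let $f_1,\dots,f_n\in\Gamma(\mathbb R^d)$ have a proper sum $f$ that is bounded below. Suppose that the set of dual solutions at $x^*=0$,

$$\mathcal S:=\Big\{a\in(\mathbb R^d)^n:\ \sum_ia_i=0,\ \sum_if_i^*(a_i)=f^*(0)\Big\},$$

is nonempty. It is closed, by weak duality and lower semicontinuity. For a permutation $\pi$ put $\|a\|_\pi:=\|(a_{\pi(1)},\dots,a_{\pi(n)})\|_s$, and define

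$$\omega:=\max_\pi\min_{a\in\mathcal S}\|a\|_\pi,\qquad\Omega:=\min_{a\in\mathcal S}\max_\pi\|a\|_\pi.$$

The ratio $\Omega/\omega$ measures the cost of choosing the multipliers before the order is known.

**Theorem 6.1.** *Let $d\ge2$, $1\le k\le d$ and $q:=\min\{k,d-1\}$. There are $c,C>0$, depending only on $d$, such that for every $n\ge2$:*

(i) *every family as above with all $\kappa(f_i)\le k$ satisfies $\Omega\le Cn^{1-1/q}\omega$;*

(ii) *some such family satisfies $\Omega\ge cn^{1-1/q}\omega>0$.*

*Proof.* (i) For each $\pi$ choose $a^\pi\in\mathcal S$ with $\|a^\pi\|_\pi\le\omega$. Let $A_i$ be the polytope $\operatorname{co}\{a_i^\pi:\pi\}$. The proof of Lemma 3.2 shows that $\dim A_i\le k$ and that (3.2) holds. Hence every selection of $\{A_i\}$ with sum zero belongs to $\mathcal S$.

Among these selections let $a$ minimize $\sum_i\|a_i\|_1$. By linear programming duality, there are $p\in\mathbb R^d$ and $u_i\in Q:=[-1,1]^d$ such that

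$$\langle a_i,u_i\rangle=\|a_i\|_1,\qquad\langle y-a_i,u_i-p\rangle\ge0\quad(y\in A_i).\tag{6.1}$$

We can arrange that each $u_i$ equals $p$ or lies in a $q$-dimensional face of $Q$, as follows.

- If $k<d$, replace $u_i$ by an extreme point of $Q\cap(u_i+(A_i-A_i)^\perp)$ that maximizes $\langle a_i,\cdot\rangle$. This preserves (6.1), and the new point has at most $k$ coordinates in $(-1,1)$.
- If $k=d$ and $a_i\ne0$, then $u_i$ already lies on the boundary of $Q$. If $a_i=0$ and $u_i\ne p$, move $u_i$ away from $p$, along the ray from $p$, until it reaches the boundary. This also preserves (6.1).

Any $n$ points of $[-1,1]^q$ lie on a path of length at most a constant times $n^{1-1/q}$, the constant depending only on $q$ [9]. Joining such paths over the faces of $Q$, and visiting $p$ if some $u_i$ equals it, gives a permutation $\pi$ with $L(u_{\pi(1)},\dots,u_{\pi(n)})\le Cn^{1-1/q}$. Both $a$ and $a^\pi$ have sum zero, so (6.1) yields

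$$\Omega\le\sum_i\|a_i\|_1=\sum_i\langle a_i,u_i-p\rangle\le\sum_i\langle a_i^\pi,u_i\rangle\le Cn^{1-1/q}\omega.$$

(ii) We may assume that $n$ is even, since a zero function can be added. Choose grid points $v_1,\dots,v_n\in[0,1]^q$ at mutual distances at least $n^{-1/q}$. Regard $\mathbb R^{q+1}$ as a subspace of $\mathbb R^d$, and put

$$H_i:=\{a\in\mathbb R^{q+1}:\langle a,(1,v_i)\rangle=1\},\qquad f_i:=\sigma_{H_i}.$$

Then $f_i^*=\delta_{H_i}$ and $\kappa(f_i)=q$. For $i\ne j$ let

$$h:=\frac{2(v_i-v_j)}{|v_i-v_j|^2},\qquad z:=(1-\langle h,v_i\rangle,\,h).$$

We have $z\in H_i$, $-z\in H_j$ and $|z|\le C'n^{1/q}$, where $C'$ depends only on $d$. Given a permutation, pair its consecutive indices and select $z$ and $-z$ for each pair. This gives a selection with sum zero. Hence $f^*(0)=0$, the set $\mathcal S$ consists of all selections with sum zero, and $0<\omega\le C'n^{1/q}$.

On the other hand, every point of $H_i$ has norm at least $d^{-1/2}$. By choosing a suitable coordinate and sign, we find for every $a\in\mathcal S$ that

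$$\max_\pi\|a\|_\pi=\max_J\Big|\sum_{i\in J}a_i\Big|\ge\frac1{2d}\sum_i|a_i|\ge\frac{n}{2d^{3/2}}.$$

Comparing this with the bound on $\omega$ proves (ii). □

The exponent $1-1/q$ vanishes exactly when $k=1$ or $d=2$, in agreement with Theorem 5.6(i).
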